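\documentclass[aps,prl,onecolumn,11pt]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An Exclusion Principle for the Loop Series of Ising Models
with Bounded Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Every solution of the Bethe-Peierls (Belief Propagation, BP) equations generates its own
loop series for the same partition function. We ask whether two solutions can both have small
loop corrections. For Ising models on arbitrary finite graphs, with arbitrary fields and
total absolute coupling at most $B$ at each spin, they cannot. There is a constant $c>0$,
depending only on $B$, such that a solution whose loop terms have absolute values summing to
less than $c$ is the unique global minimum of the Bethe free energy. If the couplings are
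also ferromagnetic, every solution but at most one underestimates the partition function by a
factor of at least $1+c$. This last statement requires a bound on the couplings, and the
exclusion principle fails for general vertex models.
\end{abstract}

\maketitle

The Bethe-Peierls, or Belief Propagation (BP), approximation replaces the partition function
$Z$ of a statistical model by a number $Z_0$ computed from a solution of local equations. The
solutions are the stationary points of the Bethe free energy \cite{YFW}. On a tree there is one
solution, and it is exact. On a graph with loops uniqueness is known for weak interactions
\cite{MK} and for special graphs \cite{WF}. In general there can be many solutions
\cite{Knoll,Wcount,Wfin}, and one has to choose among them.

Chertkov and Chernyak \cite{CC} expressed the error of any solution as a finite series,
$Z=Z_0(1+\sum_C\varepsilon_C)$, with a term for each generalized loop $C$ of the graph. They
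proposed the size of the terms $\varepsilon_C$ as a test of a solution, and called the solution
with the smallest corrections optimal. They also cautioned that it need not be the absolute
minimum of the Bethe free energy. The same choice arises wherever the series is now used, for
example in tensor network contraction \cite{Evenbly,Midha}. For ferromagnets the sign of the
error has since been determined. Sudderth, Wainwright and Willsky \cite{SWW} proved
$Z\ge Z_0$ when all magnetizations have the same sign, and Ruozzi \cite{Ruozzi} removed this
restriction.

These bounds treat one solution at a time. Can two different solutions of the same model both
pass the test? If one has passed, could a further search find a solution of lower free energy?
We show that for Ising models with bounded local interaction strength both answers are
negative, with a threshold that does not depend on the size or the girth of the graph. The
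two solutions may be arbitrarily close to each other. In particular, the loop corrections of a
ferromagnet cannot be small at a point where BP solutions bifurcate.

We first fix the notation, state the two theorems and discuss their meaning. The derivation has
four steps. We construct a trial response to a field at one site. We then use random fields to
show that a marginally stable solution of a ferromagnet misses a fixed fraction of $Z$, which is
the main step. A maximum principle in the fields turns this into a bound on a sum over all
stable solutions. A comparison of loop series extends the result to couplings of both signs. We
close with examples that delimit the theorems and with the relation to earlier work.

\medskip
{\bf Ising model and its loop series.}
Consider spins $\sigma_i=\pm1$ on a finite simple graph, with real fields $h_i$, nonzero real
couplings $J_{ik}$ on the edges, and
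\begin{equation}
w(\bm\sigma)=\exp\Big(\sum_{(i,k)}J_{ik}\sigma_i\sigma_k+\sum_ih_i\sigma_i\Big),\qquad
Z=\sum_{\bm\sigma}w(\bm\sigma),\qquad \max_i\sum_k|J_{ik}|\le B.
\label{model}
\end{equation}
The model is a \emph{ferromagnet} if all $J_{ik}>0$. The fields may always have mixed signs. A
\emph{solution} is a family of positive probability distributions $b_{ik}(\sigma_i,\sigma_k)$,
with marginals $b_i(\sigma_i)$, such that for some constant $Z_0$
\begin{equation}
w=Z_0\prod_ib_i\prod_{(i,k)}\frac{b_{ik}}{b_ib_k}.
\label{reparam}
\end{equation}
These are the beliefs at the fixed points of BP \cite{YFW,WJW}. Write
$\langle\cdot\rangle$ for the average over $\prod_ib_i$, and define
\[
m_i=\langle\sigma_i\rangle,\qquad s_i=\sigma_i-m_i,\qquad d_i=1-m_i^2,\qquad
b_{ik}=b_ib_k(1+\kappa_{ik}s_is_k).
\]
The number $\kappa_{ik}$ has the sign of $J_{ik}$. Expanding Eq.~(\ref{reparam}) gives the loop
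series of \cite{CC} in the form used in \cite{SWW}:
\begin{equation}
Z=Z_0\Big(1+\sum_C\varepsilon_C\Big),\qquad
\varepsilon_C=\prod_{(i,k)\in C}\kappa_{ik}\prod_i\big\langle s_i^{\,n_i(C)}\big\rangle .
\label{series}
\end{equation}
Here $n_i(C)$ is the degree of $i$ in $C$, and $C$ runs over the generalized loops, that is,
the nonempty edge sets with no vertex of degree one. The degree of $i$ in the whole graph is
$n_i$.

For given magnetizations $m_i\in(-1,1)$, the Bethe free energy is minimized by pair beliefs
$b_{ik}\propto\exp(J_{ik}\sigma_i\sigma_k+\eta_{ik}\sigma_i+\eta_{ki}\sigma_k)$. Call the
minimum $F(\bm m)$ \cite{WT}. Solutions are the stationary points of $F$, and $Z_0=e^{-F}$ at
each of them. One has
\begin{equation}
\partial_iF=\artanh m_i-h_i-\sum_k(\artanh m_i-\eta_{ik}),\qquad
|\artanh m_i-\eta_{ik}|\le|J_{ik}|,
\label{grad}
\end{equation}
so the global minimum of $F$ is attained at a solution. We denote its $Z_0$ by $Z_*$. The
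Hessian $F''$ is the sum of the inverse covariance matrices of the $b_{ik}$, minus the diagonal
matrix with entries $(n_i-1)/d_i$. A solution is called \emph{stable} if $F''$ is positive
definite, and \emph{marginal} if $F''$ is positive semidefinite and singular.

We use two published theorems about these objects.

(R) For a ferromagnet, $Z\ge e^{-F(\bm m)}$ for every $\bm m$ \cite{Ruozzi}.

(V) For any model (\ref{model}), $Z_*=\limsup_{M\to\infty}\overline Z_M^{\,1/M}$, where
$\overline Z_M$ is the mean partition function of the $M$-fold covers of the graph, taken with
the lifted couplings and fields \cite{Vontobel}.

\medskip
{\bf Exclusion principle.}
Our main results are the following.

\begin{theorem}\label{ferro}
For every $B>0$ there is $c=c(B)>0$ with the following property. In a ferromagnet
(\ref{model}), a solution with $\sum_C\varepsilon_C<c$ is stable and is the unique global
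minimum of $F$. Thus all solutions but at most one satisfy $Z\ge(1+c)Z_0$.
\end{theorem}

\begin{theorem}\label{signed}
In a model (\ref{model}) with couplings of arbitrary signs, a solution with
$\sum_C|\varepsilon_C|<c(B)$ is stable and is the unique global minimum of $F$. In particular,
there is at most one such solution. Its lift to any finite cover is a global minimum of the
Bethe free energy of that cover.
\end{theorem}

As soon as some solution passes the test, the optimal solution of \cite{CC} is therefore well
defined and is the absolute minimum. A quantity computed at one stationary point certifies a
global property of the nonconvex function $F$. Other solutions, of higher free energy, are not
excluded.

It is natural to expect two well separated solutions to describe different parts of the
configuration space, so that neither accounts for all of $Z$. This picture says nothing about
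two solutions that have just bifurcated, whose magnetizations are almost equal. One might hope
to exhibit a large term of the series in that case. However, on a graph of large girth every
simple loop has a tiny weight, and with fields of mixed signs the series of a ferromagnet has
terms of both signs. We therefore bound the whole sum variationally.

\medskip
{\bf Response to a local field.}
Until Theorem~\ref{ferro} is proved, the model is a ferromagnet. We may take the graph
connected, because $Z/Z_0$ is a product over components and each factor is at least $1$ by (R).
The letter $A$ denotes positive constants that depend only on $B$ and may change from line to
line. Put $\tau=\tanh B$ and $K=Be^{4B}$.

Fix a solution, and give the directed edge $k\to i$ the weight
\[
a_{ki}=\kappa_{ik}d_k=\tfrac12\big[\tanh(\eta_{ki}+J_{ik})-\tanh(\eta_{ki}-J_{ik})\big].
\]
The fields $\eta_{ki}\pm J_{ik}$ are within $2J_{ik}$ of $\artanh m_k$. It follows that
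$\kappa_{ik}\le e^{4B}J_{ik}$ and
\begin{equation}
0<a_{ki}\le\min(\tau,J_{ik}),\qquad \sum_k\kappa_{ik}\le K,\qquad
1+\kappa_{ik}s_is_k\ge e^{-4B}.
\label{bounds}
\end{equation}
To a vector $\bm\phi$ on the vertices associate linearized messages $u_{ki}=u_{ki}[\bm\phi]$ by
\begin{equation}
u_{ki}=a_{ki}(\phi_k-u_{ik}),\qquad\text{that is,}\qquad
u_{ki}=\frac{a_{ki}(\phi_k-a_{ik}\phi_i)}{1-a_{ki}a_{ik}},
\label{messages}
\end{equation}
and put $U_i=\sum_ku_{ki}$. The covariance matrix of $b_{ik}$ maps
$(\phi_i-u_{ki},\phi_k-u_{ik})$ to $(d_i\phi_i,d_k\phi_k)$. In the coordinates
$\delta m_i=d_i\phi_i$ the Hessian is therefore the symmetric form
\begin{equation}
H(\bm\phi',\bm\phi)=\sum_id_i\phi_i'\big(\phi_i-U_i[\bm\phi]\big),\qquad
H(\bm\phi)=H(\bm\phi,\bm\phi).
\label{hess}
\end{equation}
Its off-diagonal entries are negative on the edges and zero elsewhere.

The weight of a walk is the product of the weights of its directed edges. Let $g^j_i$ be the
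largest weight of a walk from $j$ to $i$, with $g^j_j=1$. The maximum is attained on a
self-avoiding path. On a tree, $\bm g^j$ is the exact response to a field at $j$.

\begin{lemma}\label{response}
The messages of $\bm g^j$ are nonnegative. A nonzero $u_{ki}[\bm g^j]$ is at most the weight of
some nonbacktracking walk that starts at $j$ and ends with $k\to i$. For $i\ne j$, the largest
message entering $i$ equals $g^j_i$. Consequently $U_i[\bm g^j]\ge g_i^j$ for $i\neq j$, and
$H(\bm g^j)\le d_j$.
\end{lemma}

\emph{Proof.} We have $g^j_k\ge a_{ik}g^j_i$, so $u_{ki}\ge0$. The first equation in
(\ref{messages}), applied in both directions, then gives $u_{ki}\le a_{ki}g^j_k$ and
$u_{ki}\le g^j_i$. If an optimal path to $k$ arrives from $i$, then $u_{ki}=0$. Otherwise that
path, followed by $k\to i$, is the required walk. If an optimal path to $i$ arrives from $k$,
then $u_{ik}=0$ and $u_{ki}=a_{ki}g^j_k=g^j_i$. The last claim follows from Eq.~(\ref{hess}).
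$\square$

\medskip
{\bf Gap at a marginal solution.}

\begin{lemma}\label{gap}
There is $\theta=\theta(B)\in(0,1)$ such that $Z_0<\theta Z$ for every marginal solution of a
ferromagnet (\ref{model}).
\end{lemma}

To prove this we write $Z$ as an average over weak random fields. In each sample we displace the
magnetizations along the zero mode of $H$, in the direction favored by the fields. At amplitude
$t$ this gains a term of order $t^2$. Odd orders cancel by symmetry, and the loss is of order
$t^4$. The work is to make both estimates uniform in the graph.

\emph{(i) The zero mode.} By the Perron-Frobenius theorem the kernel of $H$ is spanned by a
vector $\bm y>0$. Put $x_{ki}=u_{ki}[\bm y]$, so that $y_i=\sum_kx_{ki}$.

These messages are nonnegative. Indeed, let $\bm z$ be the positive part of
$y_j\bm g^j-\bm y$, so that $z_j=0$. The signs of the off-diagonal entries and
Lemma~\ref{response} give $H(\bm z)\le H(\bm z,y_j\bm g^j-\bm y)\le0$. Hence $\bm z$ is a
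multiple of $\bm y$, and so $\bm z=0$. In particular $y_k\ge a_{jk}y_j$, which means
$x_{kj}\ge0$.

Write $y_{i\setminus k}=y_i-x_{ki}$, so that $x_{ik}=a_{ik}y_{i\setminus k}$. Let $e_2(i)$ and
$e_3(i)$ be the elementary symmetric polynomials of degrees two and three in the messages
$x_{ki}$ entering $i$. The loss and the gain will be governed, respectively, by
\[
S=\sum_id_i\,e_2(i)\,y_i^2,\qquad T=\sum_id_i^2\,e_3(i)\,y_i .
\]
We claim that $S\le AT$. This says that a zero mode, being damped on every edge, has to branch.

The quantity
$\alpha_{ik}=d_ix_{ki}y_{i\setminus k}=\kappa_{ik}d_id_k\,y_{i\setminus k}\,y_{k\setminus i}$
is symmetric in $i,k$. Below, sums over $i,k$ run over directed edges. Since
$y_{i\setminus k}+y_{i\setminus l}\ge y_i$ for $k\ne l$,
\[
\sum_kx_{ki}y_{i\setminus k}^3=\sum_{k<l}x_{ki}x_{li}\big(y_{i\setminus k}^2+y_{i\setminus l}^2\big)
\ge\tfrac12e_2(i)y_i^2 .
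\]
H\"older's inequality, applied to
$y_{i\setminus k}=\sum_{l\ne k}\kappa_{il}d_ly_{l\setminus i}$, gives
$y_{i\setminus k}^3\le K^2\sum_{l\ne k}x_{li}d_l^2y_{l\setminus i}^2$. Multiplying by
$d_ix_{ki}$ and summing, we obtain
\begin{equation}
S\le2\sum_{i,k}\alpha_{ik}y_{i\setminus k}^2\le2K^2\sum_{i,k}\alpha_{ik}d_i^2y_{i\setminus k}^2
=2K^2\sum_id_i^3\big(Q_i+6e_3(i)y_i\big).
\label{S}
\end{equation}
Here $Q_i=\sum_kx_{ki}^3y_{i\setminus k}$, and we used the polynomial identity
$\sum_kx_{ki}y_{i\setminus k}^3=Q_i+6e_3(i)y_i$. The same identity, the symmetry of $\alpha$ and
the bound $a_{ik}\le\min(\tau,Kd_i)$ give
\[
\sum_id_iQ_i=\sum_{i,k}\alpha_{ik}x_{ki}^2=\sum_{i,k}\alpha_{ik}a_{ik}^2y_{i\setminus k}^2
\le\tau^2\sum_id_iQ_i+6K^2T .
\]
Hence $\sum_id_iQ_i\le AT$, and Eq.~(\ref{S}) proves the claim.

Fix an even $p=p(B)\ge6$ with $B\tau^{p-1}\le1/2$. For real numbers $u_k$ and an integer
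$q\ge2$, expansion of the power gives
\begin{equation}
\Big|\Big(\sum_ku_k\Big)^q-\sum_ku_k^q\Big|\le
2q\sum_{k<l}|u_ku_l|\,\Big(\sum_k|u_k|\Big)^{q-2}.
\label{power}
\end{equation}
From $d_ia_{ki}=d_ka_{ik}$ and $\sum_ia_{ik}\le B$ we get
$\sum_{i,k}d_ix_{ki}^p\le\frac12\sum_kd_ky_k^p$. Together with Eq.~(\ref{power}) this yields
$\sum_id_iy_i^p\le4p\,y_{\max}^{p-4}S$. On the other hand $y_{\max}\le K\max_ld_ly_l$, so the
same sum is at least $(y_{\max}/K)^p$. Thus $y_{\max}^4\le AS$. We scale $\bm y$ so that $S=1$,
and then
\begin{equation}
S=1,\qquad T\ge1/A,\qquad y_{\max}\le A,\qquad \sum_id_iy_i^p\le A .
\label{norm}
\end{equation}

\emph{(ii) Random fields.} Let $0<t\le1$, and choose independently, with fair signs,
\[
\xi_j=\pm\,t\sqrt{e_3(j)/y_j}.
\]
For every neighbor $k$ of $j$ we have $\xi_j^2\le t^2e_2'$, where $e_2'$ is the polynomial
$e_2(j)$ with $x_{kj}$ omitted. This holds because, in the same notation,
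$e_3(j)=e_3'+x_{kj}e_2'\le y_je_2'$. In particular $\xi_j^2\le t^2e_2(j)\le t^2y_j^2$. The trial
displacement is
\begin{equation}
\bm\phi=t\,\sgn(Y)\,\bm y+\sum_j\xi_j\bm g^j,\qquad Y=\sum_j\xi_jd_jy_j ,
\label{trial}
\end{equation}
with $\sgn0=0$. It is an odd function of $\bm\xi$. Write $\E$ and $\|\cdot\|_p$ for the mean and
the $L^p$ norm with respect to the signs. The messages $u_{ki}=u_{ki}[\bm\phi]$ satisfy
\begin{equation}
\|u_{ki}\|_p\le Atx_{ki},\quad \|\phi_i-u_{ki}\|_p\le Aty_{i\setminus k},\quad
\|\phi_i-U_i\|_p\le At\sqrt{e_2(i)},\quad \|\phi_i\|_p\le Aty_i .
\label{moments}
\end{equation}

To see this, let $N^{(r)}_{ki}$ be the sum of $(\xi_{\rm start}\times\text{weight})^2$ over the
nonbacktracking walks of length at most $r$ that end with $k\to i$. Induction on $r$, with the
bound on $\xi_k^2$ just noted, gives
\[
N^{(r+1)}_{ki}=a_{ki}^2\Big(\xi_k^2+\sum_{l\ne i}N^{(r)}_{lk}\Big)\le
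t^2a_{ki}^2y_{k\setminus i}^2=t^2x_{ki}^2 .
\]
By Lemma~\ref{response}, $\sum_j\xi_j^2u_{ki}[\bm g^j]^2\le t^2x_{ki}^2$. Khintchine's inequality
now gives the first bound in (\ref{moments}). The second follows from
$\phi_i-u_{ki}=u_{ik}/a_{ik}$.

For the third bound, note that $\bm y$ does not contribute to $\phi_i-U_i$. Let $k_1$ maximize
$x_{ki}$. For $j\ne i$, Lemma~\ref{response} shows that
$|g^j_i-U_i[\bm g^j]|\le\sum_{k\ne k_1}u_{ki}[\bm g^j]$. For $j=i$ the left side is at most $1+B$.
The inequalities of Khintchine and Minkowski give
$\|\phi_i-U_i\|_p\le A(|\xi_i|+ty_{i\setminus k_1})$, and
$y_{i\setminus k_1}^2\le\sum_kx_{ki}y_{i\setminus k}=2e_2(i)$. The fourth bound follows from the
first and the third.

\emph{(iii) Cost of the displacement.} For the moment let $\bm\phi$ be any vector with small
entries. On the edge $(i,k)$ put $v=\phi_i-u_{ki}$ and $v'=\phi_k-u_{ik}$. The beliefs
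\[
b_i'=b_i(1+\phi_is_i),\qquad b_{ik}'=b_{ik}(1+vs_i+v's_k)+vv'\,b_ib_ks_is_k
\]
are consistent, and their magnetizations are $m_i+d_i\phi_i$. Let
$\Lambda(z)=(1+z)\ln(1+z)-z$ and $\psi_i(z)=\langle\Lambda(zs_i)\rangle$, so that the relative
entropy ${\rm KL}(b_i'\|b_i)$ equals $\psi_i(\phi_i)$. By Eq.~(\ref{reparam}), the Bethe free
energy of $b'$ exceeds $F(\bm m)$ by
\begin{align}
D(\bm\phi)&=\sum_{(i,k)}{\rm KL}(b'_{ik}\|b_{ik})-\sum_i(n_i-1)\psi_i(\phi_i)\nonumber\\
&=\sum_i\Big[\sum_k\psi_i(\phi_i-u_{ki})-(n_i-1)\psi_i(\phi_i)\Big]+\sum_{(i,k)}I_{ik}(v,v'),
\label{D}
\end{align}
where $I_{ik}={\rm KL}(b'_{ik}\|b_{ik})-\psi_i(v)-\psi_k(v')$.

For complex $v,v'$ in a disc about $0$ whose radius depends only on $B$, the function $I_{ik}$
is analytic and
\begin{equation}
|I_{ik}(v,v')|\le A\,\kappa_{ik}d_id_k\,|vv'| .
\label{edge}
\end{equation}
Indeed, with $\kappa=\kappa_{ik}$, put
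\[
G(s,s')=(1+\kappa ss')\,\Lambda\Big(vs+v's'+\frac{vv'ss'}{1+\kappa ss'}\Big).
\]
Then $I_{ik}=\langle G(s_i,s_k)-G(s_i,0)-G(0,s_k)+G(0,0)\rangle$. Under
$\langle\cdot\rangle$ the variables $s_i,s_k$ are independent and centered. Taylor's formula
therefore bounds $|I_{ik}|$ by $\frac14d_id_k\sup|\partial_s^2\partial_{s'}^2G|$, the supremum
being over the rectangle spanned by their values. This derivative vanishes when any one of
$v,v',\kappa$ is zero, since $G$ is then a sum of terms that are affine in $s$ or in $s'$. Its
mixed derivative in $v,v',\kappa$ is at most $A$ in modulus, because $1+\kappa ss'\ge e^{-4B}$
on the rectangle for $0\le\kappa\le\kappa_{ik}$. This proves Eq.~(\ref{edge}).

We can also group $D$ into the vertex terms $\psi_i(\phi_i)$ and one function of
$(\phi_i,\phi_k)$ for each edge. All these functions are analytic for
$|\phi_i|,|\phi_k|\le2\rho$, with a small $\rho=\rho(B)$. There they are bounded by $Ad_i$ and
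$A\kappa_{ik}d_id_k$, respectively. For the edge terms this uses Eq.~(\ref{edge}),
$|\psi_i'|\le Ad_i$ and $|u_{ki}|\le A\kappa_{ik}d_k$. Let $\hat\phi_i$ be the point of
$[-\rho,\rho]$ nearest to $\phi_i$, and let $D_n$ be the homogeneous part of $D$ of degree $n$.
Since $\sum_k\kappa_{ik}d_k\le B$, for \emph{every} real $\bm\phi$
\begin{equation}
D(\hat{\bm\phi})\le\tfrac12H(\bm\phi)+\sum_{n=3}^{p-1}D_n(\bm\phi)+A\sum_id_i\phi_i^p .
\label{taylor}
\end{equation}
For a term whose arguments lie in $[-\rho,\rho]$ this is Taylor's formula. For any other term,
the last sum dominates both the term and its Taylor polynomial.

Now insert the random vector (\ref{trial}) and average. The terms with odd $n$ have mean zero.
The last sum has mean at most $At^p$, by (\ref{norm}) and (\ref{moments}). Since $\bm y$ is in
the kernel, Lemma~\ref{response} gives
$\E H(\bm\phi)=\sum_j\xi_j^2H(\bm g^j)\le\sum_jd_j\xi_j^2$.

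For even $n\ge4$ we use the grouping (\ref{D}). By Eq.~(\ref{edge}) and Cauchy's estimates, the
part of $I_{ik}$ of degree $n$ is at most $A\kappa_{ik}d_id_k|vv'|(|v|+|v'|)^{n-2}$ in modulus.
By H\"older's inequality, (\ref{norm}) and (\ref{moments}), its mean is at most
$At^n\alpha_{ik}(y_i^2+y_k^2)$. The sum of $\alpha_{ik}(y_i^2+y_k^2)$ over the edges is $2S$. The
part of degree $n$ of the bracket at $i$ is a coefficient of modulus at most $Ad_i$ times
\[
\sum_k(\phi_i-u_{ki})^n-(n_i-1)\phi_i^n
=(\phi_i-U_i)^n+\sum_{q=2}^n(-1)^q\binom nq\phi_i^{n-q}\Big(\sum_ku_{ki}^q-U_i^q\Big).
\]
By (\ref{power}) and (\ref{moments}), the mean modulus of this expression is at most
$At^ne_2(i)y_i^{n-2}$. The vertex terms thus also contribute at most $At^nS$. Altogether,
\begin{equation}
\E D(\hat{\bm\phi})\le\tfrac12\sum_jd_j\xi_j^2+At^4 .
\label{cost}
\end{equation}

\emph{(iv) Gain from the fields.} Take $t$ so small that $|\xi_j|\le1/4$ for all $j$. Then
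$Z_{\bm\xi}=\sum_{\bm\sigma}w(\bm\sigma)\prod_j(1+\xi_js_j)$ is, up to a positive factor, the
partition function of a ferromagnet, and $\E Z_{\bm\xi}=Z$. Apply Jensen's inequality, and then
(R) at the magnetizations $m_j+d_j\hat\phi_j$:
\[
\ln\frac Z{Z_0}\ge-\E D(\hat{\bm\phi})+
\sum_j\E\big\langle(1+\hat\phi_js_j)\ln(1+\xi_js_j)\big\rangle .
\]
The average $\langle\cdot\rangle$ in the last sum equals
\[
d_j\big(\xi_j\hat\phi_j-\tfrac12\xi_j^2\big)
+\langle s_j^3\rangle\big(\tfrac13\xi_j^3-\tfrac12\xi_j^2\hat\phi_j\big)
+O\big(d_j(\xi_j^4+|\xi_j^3\phi_j|)\big).
\]
The middle term is odd in $\bm\xi$. The means of the remainders sum to at most $At^4S$.
Replacing $\hat\phi_j$ by $\phi_j$ in the first term changes it by at most $Ad_j\phi_j^p$.
Finally, $\sum_jd_j\E\xi_j\phi_j=\sum_jd_j\xi_j^2+t\,\E|Y|$. When we subtract (\ref{cost}), the
sums $\sum_jd_j\xi_j^2$ cancel exactly. Since $\E Y^2=t^2T$, Khintchine's inequality gives
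\[
\ln\frac Z{Z_0}\ge t\,\E|Y|-At^4\ge t^2\sqrt{T/3}-At^4 .
\]
By (\ref{norm}), a small $t=t(B)$ makes the right side larger than a positive constant depending
only on $B$. This proves Lemma~\ref{gap}. $\square$

\medskip
{\bf Sum over stable solutions.}
Write $z_+=\max(z,0)$. We next show that
\begin{equation}
W:=\sum_{\text{stable solutions}}(Z_0-\theta Z)_+\le(1-\theta)Z .
\label{sum}
\end{equation}
Keep the couplings fixed and vary $\bm h$. Consider the pairs $(\bm h,\bm m)$ for which $\bm m$
is a solution, $F''$ is positive semidefinite and $Z_0\ge\theta Z$. By Eq.~(\ref{grad}), those
lying over a compact set of fields form a compact set. By Lemma~\ref{gap}, all of them are
stable. The implicit function theorem shows that, near any given $\bm h$, they lie on finitely
many disjoint smooth branches of stable solutions. Locally, $W$ is the sum of
$(Z_0-\theta Z)_+$ over these branches.

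Along a stable branch $\partial\ln Z_0/\partial h_j=m_j$. By the Cauchy-Schwarz inequality and
Lemma~\ref{response},
\[
\frac{\partial m_j}{\partial h_j}=(F'')^{-1}_{jj}\ge\frac{d_j^2}{H(\bm g^j)}\ge1-m_j^2 .
\]
Hence $\partial^2Z_0/\partial h_j^2\ge Z_0$, whereas $\partial^2Z/\partial h_j^2=Z$. In other
words, $e^{h_j}Z_0$ is convex in $e^{2h_j}$ and $e^{h_j}Z$ is affine in it. It follows that
$[W-(1-\theta)Z]\prod_je^{h_j}$ is convex in each variable $e^{2h_j}$ separately. Its maximum
over a box $|h_j|\le R$ is therefore attained at a corner.

For large $R$ the solution at a corner is unique. Indeed, the BP messages
$\artanh(\tanh J_{ik}\tanh\eta_{ki})$ are bounded by $J_{ik}$, so all $|\eta_{ki}|\ge R-B$, and
the BP iteration is a contraction. For a unique solution, Eq.~(\ref{sum}) follows from (R). This
proves Eq.~(\ref{sum}) for all fields.

\emph{Proof of Theorem~\ref{ferro}.} Put $c=(1-\theta)/2$, and call a solution \emph{accurate}
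if $Z_0>(1-c)Z$. A solution with $\sum_C\varepsilon_C<c$ is accurate. An accurate solution is not
marginal, by Lemma~\ref{gap}. At most one accurate solution is stable, by Eq.~(\ref{sum}).

Suppose that $F''$ has a negative eigenvalue at an accurate solution $\bm m$. Its lowest
eigenvector can be chosen positive. Minimize $F$ over the region $\bm m'\ge\bm m$. The minimum is
attained, by Eq.~(\ref{grad}), and is smaller than $F(\bm m)$. If $m_i'=m_i$ for some $i$ at the
minimizer, then by connectedness we can choose such an $i$ with a neighbor $k$ for which
$m'_k>m_k$. The mixed derivatives of $F$ are negative on the edges, so
$\partial_iF(\bm m')<\partial_iF(\bm m)=0$. This contradicts minimality. Thus $\bm m'$ is an
unconstrained local minimum. It is accurate, and therefore stable. The region
$\bm m'\le\bm m$ supplies a second accurate stable solution, which is impossible.

So there is at most one accurate solution, and it is stable. If it exists, then every global
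minimum is accurate too, and coincides with it. $\square$

\medskip
{\bf Couplings of both signs.}
We now prove Theorem~\ref{signed}. Let a solution have $L=\sum_C|\varepsilon_C|<c$. Flip spins so
that all $m_i\le0$. Then all moments $\langle s_i^n\rangle$ are nonnegative, as observed in
\cite{SWW}. Define a companion model by
\[
w^+=\prod_ib_i\prod_{(i,k)}\big(1+|\kappa_{ik}|s_is_k\big).
\]

This is a ferromagnet with couplings $0<J^+_{ik}\le|J_{ik}|$. Only an edge with
$\kappa=\kappa_{ik}<0$ needs checking. Let $s_i$ take the values $\beta,-\gamma$ and let $s_k$
take the values $\beta',-\gamma'$, where $\beta\ge\gamma>0$ and $\beta'\ge\gamma'>0$. Positivity
of $b_{ik}$ gives $|\kappa|\beta\beta'<1$, so the new edge factor is positive. Put
\[
P=1+\kappa^2\beta\beta'\gamma\gamma',\qquad
X=|\kappa|(\beta\beta'+\gamma\gamma'),\qquad X'=|\kappa|(\beta\gamma'+\gamma\beta').
\]
Since $X\ge X'>0$, we have
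$1<e^{4J^+}=(P+X)/(P-X')\le(P+X')/(P-X)=e^{4|J|}$.

By Eqs.~(\ref{reparam}) and (\ref{series}), the companion has a solution with the same $\bm m$,
with $Z_0^+=1$ and with loop terms $|\varepsilon_C|$. Theorem~\ref{ferro} shows that this solution
is stable and that $Z_*^+=1$. The two solutions lift to any $M$-fold cover, with values $Z_0^M$
and $1$ and with the same local data. Comparing their loop series term by term gives
$Z({\rm cover})\le Z_0^MZ^+({\rm cover})$. By (V), $Z_*\le Z_0Z_*^+=Z_0$. Thus $\bm m$ is a
global minimum.

The same comparison, applied to the covers of a given $M$-fold cover, gives
$Z_*({\rm cover})\le Z_0^MZ_*^+({\rm cover})$. The edge terms of $F^+$ have negative mixed
derivatives. By the rearrangement inequality, $F^+$ on the cover does not increase if we sort the
magnetizations in each fiber and join equal ranks along each edge. This splits the cover into $M$
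copies of the graph, so $Z_*^+({\rm cover})\le1$. The lifted solution is therefore a global
minimum.

At $\bm m$, the Hessians of $F$ and $F^+$ have the same diagonal, and their other entries agree
up to sign. The form $F''$ on a vector is thus at least $(F^+)''$ on the vector of its absolute
values, and $\bm m$ is stable. Suppose that $\bm m'\ne\bm m$ is another global minimum. Change
the fields by $\delta(\bm m'-\bm m)$ with a small $\delta>0$. The solution $\bm m$ continues
smoothly and keeps $L<c$, so it remains a global minimum. However, the new free energy at
$\bm m'$ is lower than at the continued solution by $\delta|\bm m'-\bm m|^2+O(\delta^2)>0$. This
contradiction completes the proof. $\square$

\medskip
{\bf Comments, limits and open questions.}
Three examples show what the hypotheses are for.

\emph{The constant of Theorem~\ref{ferro} is at most $O(1/B)$.} Join two hubs by $n$ paths of
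length two, with all couplings equal to $1$ and no field on the middle spins. Here $B=n$. Summing
out the middle spins changes neither $Z$ nor the values $Z_0$. Let $\nu\in\{0,1\}$ indicate that
the first hub is $+$, and let $\nu'$ indicate that the second is $-$. For suitable hub fields the
weight is proportional to $\lambda^{\nu+\nu'}(\omega^{\nu\nu'})^n$, with $\omega=\cosh^{-2}2$ and
$\lambda=3/[(1-\omega)n]$. Solutions arise from $r=f(r')$, $r'=f(r)$, where
$f(r)=\lambda g(r)^{n-1}$ and $g(r)=(1+\omega r)/(1+r)$. After rescaling, $f$ tends to
$z\mapsto3e^{-z}$, whose fixed point has slope below $-1$. So there are at least three solutions
for large $n$. Each has
\[
Z_0=\big(1+\lambda g(r)^n\big)\big(1+\lambda g(r')^n\big)
\Big[\frac{(1+r)(1+r')}{1+r+r'+\omega rr'}\Big]^n\ge1,
\]
while $Z\le(1+\lambda)^2=1+O(1/n)$.

\emph{The absolute values in Theorem~\ref{signed} are needed.} Take a ferromagnet in zero field
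with a pair of opposite magnetized solutions. Adding a disjoint antiferromagnetic triangle in zero
field multiplies $Z/Z_0$ by $1-\tanh^3|J|$. Finitely many such triangles can be tuned so that
$Z=Z_0$ for both solutions.

\emph{There is no exclusion principle for general vertex models.} Consider nine spins with the
eight factors
\[
\prod_{a=1}^4\big[1+\mu\sigma_0(\sigma_a+\sigma_a')\big]\big[1+\zeta\sigma_a\sigma_a'\big],
\qquad \zeta=9/10,\quad 0<\mu<1/2 .
\]
Uniform messages solve the BP equations. Every generalized loop of the factor graph contains one
of its four cycles. The three-spin factor on that cycle contributes the mean of
$\sigma_a\sigma_a'$ or of $\sigma_0\sigma_a\sigma_a'$ under its belief, and both are zero. So
\emph{every} loop term vanishes. Now let $z$ be the magnetization of the message from $\sigma_0$
to a three-spin factor, and $v$ that of the message from this factor to $\sigma_a$ or
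$\sigma_a'$. The symmetric BP equations are
\[
v=\frac{\mu z}{1+\mu\zeta zv},\qquad z=\tanh\big(3\artanh(2\mu\zeta v)\big).
\]
They give $z=6\mu^2\zeta z-(6\mu^4\zeta^2+64\mu^6\zeta^3)z^3+O(z^5)$. Two more solutions branch
off from $z=0$ as $\mu^2$ increases through $5/27$. By continuity, all three have arbitrarily
small $\sum_C|\varepsilon_C|$, on a fixed graph with factors bounded away from zero.

We now comment on the closest earlier work. Theorem~\ref{ferro} with $c=0$ in its last inequality
is the theorem of Ruozzi \cite{Ruozzi}, on which our proof depends. Weller and Jebara \cite{WJ}
reproved that bound by clamping one spin at a time. The convexity in a single field that we used
for Eq.~(\ref{sum}) is a version of their key lemma, applied along each stable branch. Watanabe
\cite{Wrec} recently decomposed $\ln(Z/Z_*)$ for ferromagnets into nonnegative terms, and showed
that it vanishes only on forests. These results do not provide a gap that is uniform in the graph.
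For a ferromagnet whose fields have one sign, Koehler \cite{Koehler} identified the global
minimum as the limit of BP started from the fully magnetized state. Theorem~\ref{signed} allows
arbitrary signs of both fields and couplings, and identifies the minimum by its loop series.

Several ingredients of the proof also come from elsewhere. The structure of the Hessian is known
from \cite{WF,KKL}, and the termwise positivity behind the companion model from \cite{SWW}.
Writing a measure as an average of random linear tilts is the basic step of stochastic
localization \cite{Eldan,CE}. The new elements are the uniform estimate of Lemma~\ref{gap}, the
sum rule (\ref{sum}), and the exclusion principle that follows from them.

The statement about covers also shows how to find the value of the optimal solution. The double
cover that crosses exactly the negative edges becomes a ferromagnet when one sheet is flipped. If
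a solution with $L<c$ exists, the Bethe optimum of this ferromagnet is $Z_0^2$. The approximation
scheme of \cite{WJ2} for ferromagnets then yields $\ln Z_0$, and $|Z/Z_0-1|\le L$, without any
search among the solutions of the frustrated model.

Two questions remain open. Our constant is very small, and we do not know whether the constant in
Theorem~\ref{signed} can be made independent of $B$. The first example above does not decide this,
because it controls only the signed sum. We also do not know whether two distinct solutions of a
ferromagnet always satisfy $Z\ge Z_0+c'Z_0'$ with some $c'(B)>0$. Theorem~\ref{ferro} gives this
when $Z_0'\ge Z_0$ [with $c'=c/(1+c)$, using (R)]. The remaining case would mean that every
metastable solution is visible in the loop series of the dominant one.

\end{document}
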